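# NodeTrack: Minimax Average and Node-Wise Estimation for Continually Updated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2026) summarize a multi-agent system by a latent space model whose parameters may depend on the history of the system. For $n$ workers and $m$ task types, their main theorem bounds the average squared error at every sufficiently late checkpoint $t$, with probability $1-\delta$, by a multiple of $\frac{n+m}{nt}\{\log\frac{2n+m}{\delta}+\log\log(e^e+t)\}$. We strengthen this theorem in two ways. Under the same assumptions, we reduce the bound to a multiple of $\{n+m+\log(1/\delta)+\log\log(e^e+t)\}/(nt)$. Under an added condition on the spacing of checkpoints, we construct a recursive estimator, NodeTrack, whose *largest* squared error over all nodes obeys the original bound. Both rates are attained from the first checkpoint, and every term in them is minimax optimal. The likelihood estimator does not attain the node-wise rate, and without the spacing condition no estimator does.

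## 1 Introduction

In a decentralized multi-agent system, agents, called workers, select their own tasks and collaborators. Their records form two growing count networks, one among workers and one between workers and task types. AgentCue (Zhu et al., 2026) fits a latent space model to these networks at successive checkpoints and reports the fit to the workers. Because the workers react to the report, the estimation target depends on earlier noise.

The main statistical result of Zhu et al., their Theorem A.1, allows this feedback. With probability at least $1-\delta$, simultaneously over all sufficiently late checkpoints, the likelihood estimator has average squared error at most

$$
C\,\frac{n+m}{nt}\Big\{\log\frac{2n+m}{\delta}+\log\log(e^e+t)\Big\}.\tag{1}
$$

However, two questions remain. The first is whether (1) is sharp. The second is whether the summary is accurate for every node. A worker acts on its own estimated position, and a small average error allows that position to be wrong. Feedback makes the second question difficult: the other positions can drift toward the noise in one worker's counts until that noise resembles signal.

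We handle this difficulty by discarding noise before the positions can drift toward it. NodeTrack keeps one fitted count profile for each node. At each update, it adds the new counts to that profile and projects the sum onto the current model. Old residuals therefore leave the profile.

This paper contributes three results. (i) For the average error, we replace the product of dimension and logarithms in (1) by a sum and remove $\log(2n+m)$, for the same estimator and under the same assumptions (Theorem 1). (ii) For the node-wise error, we show that NodeTrack attains (1) with every average replaced by a maximum (Theorem 2). (iii) For optimality, we give matching lower bounds for both rates (Theorem 3), and we show that the node-wise rate requires both a different estimator and a condition on the checkpoints (Theorem 4).

## 2 Background and Related Work

**Latent Space Models.** Latent space models go back to Hoff et al. (2002). Ma et al. (2020) bound average errors for independent edges, and Fan et al. (2024) link one-mode and two-mode networks. Zhu et al. (2026) is the closest work. We adopt its framework and use three of its auxiliary results, stated in Section 3.2.

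**Node-Wise Guarantees.** Li et al. (2023) prove uniform consistency of the likelihood estimator, including under certain forms of edge dependence. Tian et al. (2026) give row-wise bounds for independent edges without eigenvalue-gap conditions. Chen et al. (2026) refine a pilot estimator row by row, and Modell et al. (2023) give uniform bounds for Poisson process networks. The targets in these papers do not respond to the noise.

**Adaptively Collected Data.** In adaptive linear regression, estimating one coordinate can cost a factor of the dimension. Lin et al. (2023) discuss this cost and construct estimating equations with predictable weights. Their parameter is fixed, whereas ours moves. Our negative examples use two devices from adaptive data analysis: selection by the sign of the noise (Dwork et al., 2015) and resampling from the posterior (Jung et al., 2020).

**Projection onto Moving Sets.** Adding an increment and then projecting is the principle of the catching-up algorithm of Moreau (1977), and it is closely related to dynamical low-rank approximation (Koch and Lubich, 2007). Our contribution is its statistical analysis when the sets are estimated, nonconvex, and history-dependent.

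**Concentration and Lower Bounds.** Lemma 1 combines discretization arguments for sparse graphs (Friedman et al., 1989; Guédon and Vershynin, 2016) with dyadic stitching (Howard et al., 2021). Lemma 2 is a variant of the vector martingale inequality of Pinelis (1994); Mayo (2026) also treats predictable contractions. The iterated-logarithm lower bound follows the sequential testing approach of Farrell (1964) and Duchi and Haque (2024).

## 3 Methodology

### 3.1 Network Data and Assumptions

The $n$ workers, indexed by $i,\ell$, and the $m$ task types, indexed by $k$, form $N=n+m$ *nodes*. A *pair* $e$ consists of two workers or of a worker and a task type. Record $r$ contributes increments $\Delta Y_{r,e}\in\{0,1\}$ adapted to a filtration $(\mathcal F_r)$. Checkpoint $t$ covers the first $S_t$ records, where $S_t$ is finite, possibly random, and nondecreasing. Checkpoints run from $1$ to $T\le\infty$. The counts, targets, and noise are

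$$
Y_e^{(t)}=\sum_{r\le S_t}\Delta Y_{r,e},\qquad
\theta_{\star,e}^{(t)}=\sum_{r\le S_t}\mathbb E(\Delta Y_{r,e}\mid\mathcal F_{r-1}),\qquad
M_e^{(t)}=Y_e^{(t)}-\theta_{\star,e}^{(t)}.
$$

We write $A_{i\ell}^{(t)}$ and $B_{ik}^{(t)}$ for the two kinds of counts. A tuple $\Theta=(\alpha,\beta,\gamma,Z,W)$, with positions $z_i,w_k\in\mathbb R^d$ and $d$ fixed, defines the means

$$
\log\theta^A_{i\ell}(\Theta)=\alpha_i+\alpha_\ell+z_i^\top z_\ell,\qquad
\log\theta^B_{ik}(\Theta)=\beta_i+\gamma_k+z_i^\top w_k.
$$

The tuple is *centered* if $\sum_iz_i$, $\sum_kw_k$, and $\sum_i\beta_i$ vanish. The model states that $\theta_{\star,e}^{(t)}=\theta_e(\Theta_\star^{(t)})$ for a centered random tuple $\Theta_\star^{(t)}$.

Let $|\cdot|$ be the Euclidean norm. For scalars or rows $u_\ell$ indexed by workers, put $\|u\|_n^2=n^{-1}\sum_\ell|u_\ell|^2$, with inner product $\langle\cdot,\cdot\rangle_n$. For $\delta\in(0,1)$, define

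$$
\rho=N/n,\qquad x_t^\circ=\log(1/\delta)+\log\log(e^e+t),\qquad x_t=x_t^\circ+\log(2n+m).
$$

Thus (1) equals $C\rho x_t/t$. The first three assumptions are Assumptions A.1–A.3 of Zhu et al.

**Assumption 1.** Every record satisfies $1\le\sum_e\Delta Y_{r,e}\le K$.

**Assumption 2.** For all $t,i,k$, we have $|z_{\star,i}^{(t)}|\le R_z$, $|w_{\star,k}^{(t)}|\le R_w$, and $\lambda_{\min}(Z_\star^{(t)\top}Z_\star^{(t)}/n)\ge\kappa>0$.

**Assumption 3.** Put $\omega_v=1$ for workers and $\omega_v=n/m$ for task types. For all nodes $v$ and checkpoints $t$, we have $c_0\omega_vt\le\sum_{e\ni v}\theta_{\star,e}^{(t)}\le C_0\omega_vt$, where $c_0>0$.

For the node-wise bound, let $a_i^{(t)}=\sum_{e\ni i}Y_e^{(t)}$ be the activity of worker $i$, and let $a_{\star,i}^{(t)}=\sum_{e\ni i}\theta_{\star,e}^{(t)}$.

**Assumption 4.** Each $S_t$ is a stopping time. Moreover, $\|a^{(t)}-a^{(s)}\|_n\le K_1(t-s+\sqrt t)$ for all $s<t$, or the same holds with $a_\star$ in place of $a$.

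Assumption 4 limits the activity between checkpoints and allows feedback at every record. When $m=O(n)$, its inequality follows from Assumption A.4 of Zhu et al., the condition behind their optimization theorem, imposed at every checkpoint. For arbitrary $m$, it holds if each worker adds a bounded count, or a bounded expected count, per checkpoint.

Throughout, $C,c,n_0$ are positive constants that depend only on $d$, the constants in the assumptions in force, and the tolerance $\varepsilon_0$ below. We always assume $n\ge n_0$.

### 3.2 Likelihood Estimation

A tuple is *feasible* if it is centered, $|z_i|\le2R_z$, and $|w_k|\le2R_w$. The objective is

$$
\mathcal L^{(t)}(\Theta)=\sum_e\{\theta_e(\Theta)-Y_e^{(t)}\log\theta_e(\Theta)\}.
$$

A *likelihood fit* is a feasible tuple whose objective is within a fixed $\varepsilon_0\ge0$ of the feasible infimum. This is the estimator of Zhu et al.

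With $Q$ ranging over orthogonal matrices, the average and node-wise distances are

$$
\begin{aligned}
\operatorname{dist}^2(\Theta,\Theta')=\min_Q\Big[&\frac1n\sum_i\big(|\alpha_i-\alpha_i'|^2+|\beta_i-\beta_i'|^2+|z_i-Qz_i'|^2\big)\\
&+\frac1m\sum_k\big(|\gamma_k-\gamma_k'|^2+|w_k-Qw_k'|^2\big)\Big],\\
\operatorname{dist}_\infty(\Theta,\Theta')=\min_Q&\max_{i,k}\max\big\{|\alpha_i-\alpha_i'|,|\beta_i-\beta_i'|,|z_i-Qz_i'|,|\gamma_k-\gamma_k'|,|w_k-Qw_k'|\big\}.
\end{aligned}
$$

For $D_e=\log\{\theta_e(\Theta)/\theta_e(\Theta')\}$, the average log-mean error is

$$
\Lambda(\Theta,\Theta')=\frac1{n^2}\sum_{i<\ell}(D^A_{i\ell})^2+\frac1{nm}\sum_{i,k}(D^B_{ik})^2.
$$

We use the following results of Zhu et al. under Assumptions 1–3.

* **(F1)** (Lemma A.1.) Uniformly over pairs and checkpoints, $\theta_{\star,i\ell}^{A,(t)}\asymp t/n$ and $\theta_{\star,ik}^{B,(t)}\asymp t/m$.
* **(F2)** (Lemmas A.2–A.3.) With probability at least $1-\delta$, at all $t\ge C\rho x_t$, likelihood fits exist and their means have the orders in (F1). For fixed $a\in(0,1)$, the same holds over $aT\le t\le T$ if $T\ge C_a\rho\log\{(2n+m)/\delta\}$.
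* **(F3)** (Lemma A.4.) Feasible tuples with $\lambda_{\min}(Z'^\top Z'/n)\ge\kappa$ satisfy $\operatorname{dist}^2(\Theta,\Theta')\le C\Lambda(\Theta,\Theta')$.

At early checkpoints, a node may have no counts, and then no minimizer exists. To cover these checkpoints, let $\mathcal P_t$ be the compact set of feasible tuples with

$$
|\alpha_i-\tfrac12\log(t/n)|\le R,\qquad|\beta_i|\le R,\qquad|\gamma_k-\log(t/m)|\le R.
$$

A *bounded fit* minimizes $\mathcal L^{(t)}$ over $\mathcal P_t$ up to $\varepsilon_0$. For distinct workers $i,\ell,\ell'$, every feasible tuple satisfies

$$
2\alpha_i=\log\frac{\theta^A_{i\ell}\theta^A_{i\ell'}}{\theta^A_{\ell\ell'}}+O(1),\qquad
\gamma_k=\frac1n\sum_i\log\theta^B_{ik},\qquad
\beta_i=\log\theta^B_{ik}-\gamma_k+O(1).
$$

We can therefore fix a constant $R$ such that $\Theta_\star^{(t)}$ satisfies the three bounds with $R-1$, and such that every likelihood fit covered by (F2) is a bounded fit.

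### 3.3 Tracking Each Node by Repeated Projection

Fix a large constant $L$ and put $\eta(t)=(L\rho x_t/t)^{1/2}$. Let $\tau_0$ be the first positive integer with $\eta(\tau_0)\le1$, and define

$$
\eta_j=\eta(\tau_j),\qquad\sigma_j=\tau_j\eta_j,\qquad\tau_{j+1}=\tau_j+\lceil\sigma_j\rceil.
$$

*Epoch $j$* consists of the checkpoints $\tau_j<t\le\tau_{j+1}$. Its *pilot* is a bounded fit $\widehat\Theta^{(\tau_j)}$. Let $j_0$ be the first $j$ with $\eta_j\le L^{-1/2}$. All fits and minimizers are selected measurably from the data available at the time.

NodeTrack treats each node separately, through a rescaled count profile and offsets indexed by workers $\ell$.

| Node | Indices | Profile $y_\ell^{(t)}$ | Offset $o_{j\ell}$ | Meaning of $\xi$ in epoch $j$ |
|---|---|---|---|---|
| Worker $i$ | $\ell\ne i$ | $nA_{i\ell}^{(t)}$ | $\widehat\alpha_\ell^{(\tau_j)}-\frac12\log(\tau_j/n)$ | $(\alpha_i-\frac12\log(\tau_j/n),\,z_i)$ |
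| Task type $k$ | all $\ell$ | $mB_{\ell k}^{(t)}$ | $\widehat\beta_\ell^{(\tau_j)}$ | $(\gamma_k-\log(\tau_j/m),\,w_k)$ |

Let $\Xi\subset\mathbb R^{d+1}$ be the closed ball of radius $R+R_z+R_w+2$ about the origin. With $g_{j\ell}=(1,\widehat z_\ell^{(\tau_j)})$, the model profiles in epoch $j$ are

$$
f_j(\xi)=\big(\tau_j\exp(o_{j\ell}+\xi^\top g_{j\ell})\big)_\ell,\qquad\xi\in\Xi.
$$

Let $\mathcal M_j$ be the convex hull of $f_j(\Xi)$ for $j<j_0$, and $f_j(\Xi)$ itself for $j\ge j_0$. Starting from $\psi^{(\tau_0)}=0$, compute

$$
\psi^{(t)}\in\arg\min_{\psi\in\mathcal M_j}\big\|\psi-\{\psi^{(\tau_j)}+y^{(t)}-y^{(\tau_j)}\}\big\|_n,\qquad\tau_j<t\le\tau_{j+1}.\tag{2}
$$

The convex epochs bring every profile close to its target. Afterward, (2) is a least squares problem in $d+1$ variables, with solution $\psi^{(t)}=f_j(\xi^{(t)})$.

For $t>\tau_{j_0}$, the last column of the table converts the vectors $\xi^{(t)}$ into $\widetilde\alpha_i,\widetilde z_i,\widetilde\gamma_k,\widetilde w_k$. We complete the estimate $\widetilde\Theta^{(t)}$ with

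$$
\widetilde\beta_i=\log\max\Big\{1,\sum_kB_{ik}^{(t)}\Big\}-\log\sum_k\exp(\widetilde\gamma_k+\widetilde z_i^\top\widetilde w_k).\tag{3}
$$

For $t\le\tau_{j_0}$, let $\widetilde\Theta^{(t)}$ be a bounded fit.

## 4 Main Results

### 4.1 Statistical Error Bounds

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, every bounded fit at every checkpoint $t\ge1$, and every likelihood fit at every checkpoint $t\ge C\rho x_t$, satisfies*

$$
\operatorname{dist}^2(\widehat\Theta^{(t)},\Theta_\star^{(t)})+\Lambda(\widehat\Theta^{(t)},\Theta_\star^{(t)})
\le C\,\frac{n+m+\log(1/\delta)+\log\log(e^e+t)}{nt}.\tag{4}
$$

*For fixed $a\in(0,1)$ and finite $T$, with probability at least $1-\delta$, the left side is at most $C_a\{n+m+\log(1/\delta)\}/(nT)$ for all bounded fits with $aT\le t\le T$. This includes the likelihood fits if $T\ge C_a\rho\log\{(2n+m)/\delta\}$.*

Theorem 1 improves both conclusions of Theorem A.1 of Zhu et al. by a factor of order at least $\log N$. In particular, the rate $N/(nt)$ holds with probability $1-e^{-N}$ at all checkpoints up to $\exp(e^N)$.

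**Theorem 2.** *Under Assumptions 1–4, there is a constant $L_0$ such that, for each fixed $L\ge L_0$, with probability at least $1-\delta$, NodeTrack satisfies at every checkpoint $t\ge1$*

$$
\operatorname{dist}_\infty^2(\widetilde\Theta^{(t)},\Theta_\star^{(t)})+\max_e\Big\{\log\frac{\theta_e(\widetilde\Theta^{(t)})}{\theta_{\star,e}^{(t)}}\Big\}^2
\le C_L\frac{n+m}{nt}\Big\{\log\frac{2n+m}{\delta}+\log\log(e^e+t)\Big\}.\tag{5}
$$

The right side of (5) is (1), but it now controls every worker, task type, and fitted mean. When $m=O(n)$ and $\delta$ is fixed, all nodes are estimated accurately once $t\gg\log n$. Deducing this from (1) requires $t\gg n\log n$.

### 4.2 Minimax Lower Bounds

In the next two theorems, take $K=2$, $R_z=4$, and $R_w=1$, with $\kappa,c_0$ sufficiently small and $C_0,K_1$ sufficiently large in terms of $d$. An estimator $\check\Theta^{(t)}$ may use all records up to checkpoint $t$. Distances are between the estimate and $\Theta_\star^{(t)}$.

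**Theorem 3.** *Let suprema range over laws satisfying Assumptions 1–4 with $T=\infty$. For every sequence of estimators, every $t\ge1$, and every $\delta\le1/8$,*

$$
\sup\mathbb P\Big[\operatorname{dist}^2\ge c\min\Big\{1,\frac{N+\log(1/\delta)}{nt}\Big\}\Big]\ge\delta,\qquad
\sup\mathbb P\Big[\operatorname{dist}_\infty^2\ge c\min\Big\{1,\frac\rho t\log\frac{2n+m}\delta\Big\}\Big]\ge\delta.
$$

*For every $t_1$, the supremum of the probability that $\operatorname{dist}^2\ge c\log\log(e^e+t)/(nt)$ at some $t\ge t_1$ is at least $1/2$. The same holds for the event that $\operatorname{dist}_\infty^2\ge c\rho\log\log(e^e+t)/t$ at some $t\ge t_1$.*

Thus no term in (4) or (5) can be reduced in order, apart from truncating the bounds at a constant.

### 4.3 The Cost of Feedback

**Theorem 4.** *Let $m\ge1$, let $T$ be finite, and suppose $\min(n,T)\ge n_0$.*

*(a) There is a law satisfying Assumptions 1–4 under which, with probability at least $1/2$, every likelihood fit and every bounded fit at checkpoint $T$ has $\operatorname{dist}_\infty^2\ge c\min(1,n/T)$.*

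*(b) For every estimator, there is a law satisfying Assumptions 1–3, with deterministic $S_t$, under which $\operatorname{dist}_\infty^2\ge c\min(1,n/T)$ at checkpoint $T$ with probability at least $1/8$.*

Suppose $m=O(n)$ and $\log n\ll T\le n$. By part (a), the node-wise error of the likelihood fit can stay bounded away from zero while that of NodeTrack tends to zero. Part (b) shows that Assumption 4 cannot be deleted from Theorem 2.

**Remark.** Since $\operatorname{dist}_\infty^2\le N\operatorname{dist}^2$, Theorem 1 matches part (b) when $m=O(n)$ and $\delta<1/8$ is fixed. The minimax node-wise squared error under Assumptions 1–3 alone is then of exact order $\min(1,n/T)$.

## 5 Discussion

Feedback does not change the optimal average rate, because the lower bounds of Theorem 3 use independent records. It can, however, raise the optimal node-wise rate from $(\log n)/t$ to $n/t$. Frequent checkpoints and repeated projection remove this loss.

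Two limitations remain. Like Theorem A.1 of Zhu et al., our upper bounds use near-global minimizers of a nonconvex objective, and we make no claim about the time needed to find them. In addition, the tuning constants $R$ and $L$ depend on the constants in the assumptions, and we do not give a data-driven choice.

## Appendix A: Theoretical Development

Section A.1 proves two concentration inequalities and a bound on the drift of the parameters. Sections A.2–A.5 prove the four theorems in order.

### A.1 Supporting Lemmas and Proofs

Write $\mathbb E_{r-1}=\mathbb E(\cdot\mid\mathcal F_{r-1})$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E_{r-1}\exp(X-\mathbb E_{r-1}X)\le\exp(\mathbb E_{r-1}X^2)\qquad\text{if }|X|\le1.\tag{A.1}
$$

We also use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $e^s$ with probability at most $e^{-s}$.

For $f,g\in\mathbb R^N$, define

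$$
M^{(t)}(f,g)=\sum_{e=\{v,w\}}M_e^{(t)}(f_vg_w+f_wg_v),\qquad\|f\|_\omega^2=\sum_v\omega_vf_v^2.
$$

**Lemma 1.** *Suppose Assumptions 1 and 3 hold, and fix $0<\lambda\le1/K$. With probability at least $1-\delta$, for all $t$ and all $f,g\in[-1,1]^N$,*

$$
M^{(t)}(f,g)\le C\lambda t\|f\|_\omega^2+C(N+x_t^\circ)/\lambda,
$$

*where $C$ does not depend on $\lambda$. Over $aT\le t\le T$, one may replace $x_t^\circ$ by $C_a+\log(1/\delta)$.*

*Proof.* First fix $f,g$. Put $h_e=(f_vg_w+f_wg_v)/2$ and $X_r=\sum_eh_e\Delta Y_{r,e}$. Then $|X_r|\le K$ and $X_r^2\le K\sum_eh_e^2\Delta Y_{r,e}$. Since $h_e^2\le(f_v^2+f_w^2)/2$, Assumption 3 gives

$$
\sum_{r\le S_t}\mathbb E_{r-1}X_r^2\le KC_0t\|f\|_\omega^2/2.
$$

Apply (A.1) to $\lambda X_r$ and use Ville's inequality. With probability at least $1-e^{-s}$,

$$
M^{(t)}(f,g)\le KC_0\lambda t\|f\|_\omega^2+2s/\lambda\qquad\text{for all }t.\tag{A.2}
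$$

Ville's inequality covers all record indices, so $S_t$ need not be a stopping time.

For the block $2^j\le t<2^{j+1}$, set $q_v=\lceil\lambda(2^j\omega_v)^{1/2}\rceil$. Apply (A.2) to every $g\in\{-1,1\}^N$ and every $f\in[-1,1]^N$ with all $q_vf_v$ integral, taking

$$
s=\sum_v(q_vf_v)^2+2N+\log\{(j+2)^2/\delta\}.
$$

Because $\sum_{u\in\mathbb Z}e^{-u^2}<2$, the total failure probability is at most $4^Ne^{-2N}\delta\sum_{j\ge0}(j+2)^{-2}<\delta$. Because $q_v^2\le2\lambda^2t\omega_v+2$, we have $s\le2\lambda^2t\|f\|_\omega^2+C(N+x_t^\circ)$. This proves the claim on the grid.

For general $f,g$, round each coordinate independently and without bias to its neighboring grid values, obtaining $f',g'$. Expectations over the rounding satisfy $\mathbb EM^{(t)}(f',g')=M^{(t)}(f,g)$ and

$$
\lambda t\,\mathbb E\|f'\|_\omega^2\le\lambda t\|f\|_\omega^2+\lambda t\sum_v\omega_vq_v^{-2}\le\lambda t\|f\|_\omega^2+2N/\lambda.
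$$

Averaging the grid inequality proves the claim. For the last assertion, replace $(j+2)^2$ by the number of blocks meeting $[aT,T]$, which is at most $2+\log_2(1/a)$. ∎

**Lemma 2.** *Let $\chi_r\in\mathbb R^{d+1}$ be adapted, with $|\chi_r|\le K\rho$ and $\sum_{r\le S_t}\mathbb E_{r-1}|\chi_r|\le C_0t$ for all $t$. Let $P_r$ be $\mathcal F_{r-1}$-measurable matrices of operator norm at most one. Define $X_0=0$ and $X_r=P_rX_{r-1}+\chi_r-\mathbb E_{r-1}\chi_r$. For $s>0$, with probability at least $1-e^{-s}$, for all $t$,*

$$
|X_{S_t}|\le C\{(\rho ts_t)^{1/2}+\rho s_t\},\qquad s_t=s+\log\log(e^e+t).
$$

*Proof.* For $0<\lambda\le1/(K\rho)$, let $\Phi(x)$ be the average of $\exp(\lambda u^\top x)$ over unit vectors $u$. This is an increasing function of $|x|$, so $\Phi(P_rx)\le\Phi(x)$. Restricting the average to a spherical cap gives $\Phi(x)\ge c\exp(\lambda|x|/2)$. By (A.1),

$$
\Phi(X_q)\exp\Big(-\lambda^2K\rho\sum_{r\le q}\mathbb E_{r-1}|\chi_r|\Big)
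$$

is a supermartingale. Hence $|X_{S_t}|\le C\{\lambda\rho t+(1+s')/\lambda\}$ for all $t$, with probability at least $1-e^{-s'}$. On the block $2^j\le t<2^{j+1}$, choose $s'=s+2\log(j+2)$ and $\lambda=\min\{(K\rho)^{-1},(s'/(\rho2^j))^{1/2}\}$. A union bound over $j\ge0$ finishes the proof. ∎

The next lemma uses the fact that cumulative targets cannot decrease.

**Lemma 3.** *Under Assumptions 2 and 3, for $s\le t\le2s$,*

$$
\|\alpha_\star^{(t)}-\alpha_\star^{(s)}\|_n+\|\beta_\star^{(t)}-\beta_\star^{(s)}\|_n+\min_Q\|Z_\star^{(t)}-Z_\star^{(s)}Q\|_n\le\frac Cs\|a_\star^{(t)}-a_\star^{(s)}\|_n.
$$

*Proof.* Put $\Delta=a_\star^{(t)}-a_\star^{(s)}$ and $D_e=\log(\theta_{\star,e}^{(t)}/\theta_{\star,e}^{(s)})$. Then $0\le D_e\le(\theta_{\star,e}^{(t)}-\theta_{\star,e}^{(s)})/\theta_{\star,e}^{(s)}$. By (F1),

$$
\frac1n\sum_{\ell\ne i}D^A_{i\ell}+\frac1m\sum_kD^B_{ik}\le C\Delta_i/s.\tag{A.3}
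$$

Because $W_\star$ and $\beta_\star$ are centered, $\beta_\star^{(t)}-\beta_\star^{(s)}$ is the centered version of the vector $(m^{-1}\sum_kD^B_{ik})_i$. This proves the bound for $\beta$.

Align the two worker position matrices optimally, and put $h_i=|\alpha_{\star,i}^{(t)}-\alpha_{\star,i}^{(s)}|+|z_{\star,i}^{(t)}-z_{\star,i}^{(s)}|$. Bounded positions give $0\le D^A_{i\ell}\le C(h_i+h_\ell)$. Apply (F3) with $\beta,\gamma,W$ set to zero in both tuples, and then use (A.3):

$$
\|h\|_n^2\le\frac C{n^2}\sum_{i<\ell}(D^A_{i\ell})^2\le\frac C{n^2}\sum_ih_i\sum_{\ell\ne i}D^A_{i\ell}\le\frac Cs\|h\|_n\|\Delta\|_n.
$$

The remaining bounds follow. ∎

### A.2 Proof of Theorem 1

Fix a checkpoint and a bounded fit, and omit the superscript $t$. Put $D_e=\log\{\theta_e(\widehat\Theta)/\theta_{\star,e}\}$. Both tuples lie in $\mathcal P_t$, so $|D_e|\le C$ and $\mathcal L(\widehat\Theta)\le\mathcal L(\Theta_\star)+\varepsilon_0$. With (F1), this gives

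$$
cnt\Lambda\le\sum_e\theta_{\star,e}\{\exp(D_e)-1-D_e\}\le\sum_eM_eD_e+\varepsilon_0.\tag{A.4}
$$

Align the tuples optimally, and let $\widehat p_v,p_v$ be their positions at node $v$. With $u_v=\widehat p_v-p_v$ and $s_v=(\widehat p_v+p_v)/2$,

$$
\widehat p_v^\top\widehat p_w-p_v^\top p_w=u_v^\top s_w+u_w^\top s_v.
$$

Thus $\sum_eM_eD_e$ is a sum of $d+3$ terms $M(f,g)$. The first $d$ use corresponding coordinates of $u$ and $s$. Listing workers before task types, the other three use

$$
(f,g)=\big((\widehat\alpha-\alpha_\star,0),(1,0)\big),\quad\big((\widehat\beta-\beta_\star,0),(0,1)\big),\quad\big((0,\widehat\gamma-\gamma_\star),(1,0)\big).
$$

In every term, the entries of $f,g$ are bounded by $C$, and $\|f\|_\omega^2\le n\operatorname{dist}^2\le Cn\Lambda$ by (F3). After rescaling $f,g$, Lemma 1 and (A.4) yield

$$
cnt\Lambda\le C\lambda nt\Lambda+C(N+x_t^\circ)/\lambda+\varepsilon_0.
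$$

A sufficiently small constant $\lambda$, followed by (F3), proves (4) for all bounded fits on one event. The last assertion of Lemma 1 gives the bound over $[aT,T]$. To include likelihood fits, apply Lemma 1 and (F2) with $\delta/2$ each. ∎

### A.3 Proof of Theorem 2

In this proof, $C$ and $c$ do not depend on $L$, which exceeds a sufficiently large constant. The function $\eta(t)$ decreases and $t\eta(t)^2$ increases. The definitions therefore give

$$
\sigma_j\le\tau_{j+1}-\tau_j\le\min(2\sigma_j,\tau_j),\qquad\eta_{j+1}^2\ge\tfrac12\eta_j^2,\qquad\eta_0^2\ge\tfrac12,\qquad\tfrac1{2L}\le\eta_{j_0}^2\le\tfrac1L.\tag{A.5}
$$

For $t\le\tau_{j_0}$, we have $\rho x_t/t\ge1/(2L^2)$, and (5) holds because both tuples lie in $\mathcal P_t$. We consider $t>\tau_{j_0}$.

Rotate the pilots successively so that each worker position matrix is optimally aligned with its predecessor. This preserves measurability and the sets $\mathcal M_j$, and it changes the output only by a common orthogonal transformation.

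For a given node, let $\mu^{(t)}$ be the profile obtained by replacing the counts in $y^{(t)}$ by their targets. Define

$$
e_j=\psi^{(\tau_j)}-\mu^{(\tau_j)},\qquad\nu_j^{(t)}=y^{(t)}-y^{(\tau_j)}-\mu^{(t)}+\mu^{(\tau_j)},\qquad\nu_j=\nu_j^{(\tau_{j+1})}.
$$

The point projected in (2) is $\mu^{(t)}+e_j+\nu_j^{(t)}$. We use four events, each with failure probability at most $\delta/4$. Step 1 defines three of them, and Step 5 defines the fourth.

*Step 1: Noise bounds.* The first event is that of Theorem 1. Since $(N+x_t^\circ)/n\le2\rho x_t$, it gives

$$
\operatorname{dist}(\widehat\Theta^{(\tau_j)},\Theta_\star^{(\tau_j)})\le C\eta_j/\sqrt L.\tag{A.6}
$$

Let $\Delta y_r$ be the contribution of record $r$ to a profile. Assumptions 1 and 3 give

$$
0\le\langle1,\Delta y_r\rangle_n\le K\rho,\qquad\sum_{r\le S_t}\mathbb E_{r-1}\langle1,\Delta y_r\rangle_n\le C_0t.
$$

Lemma 2 therefore applies to averages of $\Delta y_r$ with predictable weights bounded by one. It also applies to the row totals of $B$. A union bound over nodes gives the second event. On it, for $t\ge\tau_0$, every profile has $\langle1,y^{(t)}\rangle_n\le Ct$, and every row total of $A^{(t)}$ and $B^{(t)}$ is within $C(\rho tx_t)^{1/2}$ of its target.

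For the third event, put $G_{j,t}(\xi)=\tau_j^{-1}\langle f_j(\xi),\nu_j^{(t)}\rangle_n$. Its power series, over multi-indices $\mathbf k\in\mathbb N_0^{d+1}$ of degree $|\mathbf k|_1$, is

$$
G_{j,t}(\xi)=\sum_{\mathbf k}\frac{\xi^{\mathbf k}}{\mathbf k!}\big\langle(e^{o_{j\ell}}g_{j\ell}^{\mathbf k})_\ell,\nu_j^{(t)}\big\rangle_n.
$$

For each node and each $\mathbf k$, form one martingale across all epochs by using the weights $e^{o_{j\ell}}g_{j\ell}^{\mathbf k}$ on the records $S_{\tau_j}<r\le S_{\tau_{j+1}}$, and zero weights before $S_{\tau_0}$. The weights are predictable because the $S_t$ are stopping times. They are bounded by $e^RR_1^{|\mathbf k|_1}$, where $R_1=\max(1,2R_z)$.

Apply Lemma 2 with $P_r=I$ and $s=\log(CN/\delta)+|\mathbf k|_1$. The failure probabilities sum to at most $\delta/4$. Each inner product in the series is a difference of two values of one martingale. For $t$ in epoch $j$, its absolute value is thus at most $CR_1^{|\mathbf k|_1}(1+|\mathbf k|_1)\sigma_j/\sqrt L$. Summing the series and its derivatives gives

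$$
\sup_{\xi\in\Xi}\big\{|G_{j,t}(\xi)|+|\nabla G_{j,t}(\xi)|+\|\nabla^2G_{j,t}(\xi)\|_{\mathrm{op}}\big\}\le C\sigma_j/\sqrt L.\tag{A.7}
$$

*Step 2: Accuracy and geometry of the model profiles.* Let $t$ be in epoch $j$. Either version of Assumption 4, together with the second event, gives $\|a_\star^{(t)}-a_\star^{(\tau_j)}\|_n\le C\sigma_j$. By Lemma 3 and (A.6), one orthogonal transformation of $\Theta_\star^{(t)}$ brings its $\alpha,\beta,Z$ within $C\eta_j$ of those of pilot $j$ in $\|\cdot\|_n$. Taking $t=\tau_{j+1}$ and using (A.6) again gives the same bound between consecutive pilots.

Use this transformation for all nodes. Let $\xi_\star^{(t)}$ be the node's true parameter in the coordinates of the table in Section 3.3. It lies in $\Xi$, at distance at least one from the boundary. All exponents in $f_j$ are bounded, so

$$
\|f_j(\xi_\star^{(t)})-\mu^{(t)}\|_n\le C\sigma_j,\qquad\sup_{\xi\in\Xi}\|f_{j+1}(\xi)-f_j(\xi)\|_n\le C\sigma_j.\tag{A.8}
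$$

Centering, Assumption 2, and (A.6) imply

$$
\frac1n\sum_\ell g_{j\ell}g_{j\ell}^\top\succeq\tfrac14\min(1,\kappa)I\tag{A.9}
$$

for large $L$ and $n_0$, since omitting one worker changes this matrix by $O(1/n)$. Consequently, for $\xi,\xi'\in\Xi$,

$$
c\tau_j|\xi-\xi'|\le\|f_j(\xi)-f_j(\xi')\|_n\le\|f_j(\xi)-f_j(\xi')\|_\infty\le C\tau_j|\xi-\xi'|.\tag{A.10}
$$

For a matrix $X$ with rows indexed by workers, write $X^*=n^{-1}X^\top$. Let $H$ be the Jacobian of $f_j/\tau_j$ at $\xi$, and put $U_j(\xi)=H(H^*H)^{-1/2}$. Its columns form an orthonormal basis of the tangent space for $\langle\cdot,\cdot\rangle_n$, and its rows are bounded by $C$. The eigenvalues of $H^*H$ lie in $[c,C]$, where the matrix inverse square root is Lipschitz. Hence

$$
\|U_{j+1}(\xi')-U_j(\xi)\|_n\le C(\eta_j+|\xi'-\xi|).\tag{A.11}
$$

Also $U_j(\xi)^*\nu_j=(H^*H)^{-1/2}\nabla G_{j,\tau_{j+1}}(\xi)$, so (A.7) gives

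$$
|U_j(\xi)^*\nu_j|\le C\sigma_j,\qquad|\{U_j(\xi')-U_j(\xi)\}^*\nu_j|\le C\sigma_j|\xi'-\xi|.\tag{A.12}
$$

*Step 3: The convex epochs.* Let $j<j_0$, $t=\tau_{j+1}$, and $u=f_j(\xi_\star^{(t)})$. The optimality condition for projection onto a convex set gives

$$
\langle e_{j+1}-e_j,\;e_{j+1}+\mu^{(t)}-u\rangle_n\le\langle\nu_j,\psi^{(t)}-u\rangle_n\le C\tau_j\sigma_j/\sqrt L.
$$

The last inequality uses (A.7), whose bound on $\langle f_j(\xi),\nu_j\rangle_n$ extends to the convex hull. Completing a square shows that twice the left side is at least $\|e_{j+1}\|_n^2-\|e_j\|_n^2-\|\mu^{(t)}-u\|_n^2$. By (A.8),

$$
\|e_{j+1}\|_n^2\le\|e_j\|_n^2+C\sigma_j(\sigma_j+\tau_j/\sqrt L).
$$

By (A.5), we have $\sum_{j<j_0}\sigma_j\le\tau_{j_0}$ and $\sigma_j\le\sigma_{j_0}\le\tau_{j_0}/\sqrt L$. Moreover, $\|e_0\|_n\le C\tau_0\le C\sigma_0$. Summing over $j<j_0$ gives $\|e_{j_0}\|_n^2\le C\tau_{j_0}^2/\sqrt L$. Since $\tau_{j_0}^2\le2L\sigma_{j_0}^2$,

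$$
\|e_{j_0}\|_n\le CL^{1/4}\sigma_{j_0}.\tag{A.13}
$$

*Step 4: One-epoch error and total movement.* If $\psi$ is a nearest point to $q$ in any set containing $u$, then

$$
\|\psi-u\|_n^2\le2\langle\psi-u,q-u\rangle_n.\tag{A.14}
$$

Let $t$ be in epoch $j\ge j_0$, and take $u=f_j(\xi_\star^{(t)})$. Then $q-u=e_j+\nu_j^{(t)}+\mu^{(t)}-u$. By (A.7) and (A.10), we have $|\langle\psi^{(t)}-u,\nu_j^{(t)}\rangle_n|\le C\sigma_j\|\psi^{(t)}-u\|_n$. Thus (A.8), (A.10), and (A.14) give

$$
\tau_j|\xi^{(t)}-\xi_\star^{(t)}|+\|\psi^{(t)}-\mu^{(t)}\|_n\le C(\|e_j\|_n+\sigma_j).\tag{A.15}
$$

For $j>j_0$, write $\xi_j=\xi^{(\tau_j)}$, so that $\psi^{(\tau_j)}=f_{j-1}(\xi_j)$. Now take $t=\tau_{j+1}$ and $u=f_j(\xi_j)$ in (A.14). Here $q-u$ is the sum of $f_{j-1}(\xi_j)-f_j(\xi_j)$ and the nonnegative vector $y^{(\tau_{j+1})}-y^{(\tau_j)}$. Bound the first contribution by (A.8) and the second by the maximum norm in (A.10). This yields

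$$
|\xi_{j+1}-\xi_j|\le Cv_j,\qquad v_j=\frac{\sigma_j+\langle1,y^{(\tau_{j+1})}-y^{(\tau_j)}\rangle_n}{\tau_j}.\tag{A.16}
$$

By (A.5) and the second event, the sum of $v_j$ over any block $2^h\le\tau_j<2^{h+1}$ is at most $C$. For $j\le J$, we have $\sigma_j\le(\tau_j/\tau_J)^{1/2}\sigma_J$. A geometric sum over blocks therefore gives

$$
\sum_{j_0<j<J}v_j\sigma_j\le C\sigma_J.\tag{A.17}
$$

*Step 5: Noise carried between tangent spaces.* For $j>j_0$, define

$$
V_j=U_{j-1}(\xi_j),\qquad O_j=V_{j+1}^*V_j,\qquad\phi_j=U_j(\xi_j)^*\nu_j.
$$

Set $b_{j_0+1}=0$ and $b_{j+1}=O_j(b_j+\phi_j)$. To define these quantities on every outcome, put $U_j=0$ whenever (A.9) fails for pilot $j$. Then $\|O_j\|_{\mathrm{op}}\le1$ always, and the rows of $U_j$ are always bounded by $C$.

The matrix $U_j(\xi_j)$ is known at the start of epoch $j$, and $O_j$ is known at its end. Apply Lemma 2 with $\chi_r=C^{-1}U_j(\xi_j)^*\Delta y_r$ during each epoch $j>j_0$, and $\chi_r=0$ earlier. Take $P_r=O_j$ at $r=S_{\tau_{j+1}}+1$, composing these matrices if such indices coincide, and $P_r=I$ otherwise. Each $b_j/C$ is then the image of $X_{S_{\tau_j}}$ under a contraction. A union bound over nodes gives the fourth event, on which

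$$
|b_j|\le C\sigma_j\qquad\text{for all nodes and all }j>j_0.\tag{A.18}
$$

*Step 6: Induction over epochs.* On the four events, we claim that

$$
\|e_j\|_n\le L^{1/3}\sigma_j\qquad\text{for all }j\ge j_0.\tag{A.19}
$$

For $j=j_0$ and $j=j_0+1$, (A.13) and (A.15) give $\|e_j\|_n\le CL^{1/4}\sigma_j$, which suffices for large $L$. Let $J\ge j_0+2$, and assume (A.19) for $j_0\le j<J$. By (A.15), for $j_0<j\le J$,

$$
|\xi_j-\xi_\star^{(\tau_j)}|\le CL^{1/3}\eta_j\le CL^{-1/6}<1.
$$

Thus these $\xi_j$ are interior points of $\Xi$.

Decompose $e_j=V_jp_j+e_j^\perp$, where $p_j=V_j^*e_j$ and $V_j^*e_j^\perp=0$. By (A.8), $e_j$ is within $C\sigma_j$ of $f_{j-1}(\xi_j)-f_{j-1}(\xi_\star^{(\tau_j)})$. The linear term in the Taylor expansion of this difference about $\xi_j$ lies in the range of $V_j$. Hence, for $j_0<j\le J$,

$$
\|e_j^\perp\|_n\le C(\sigma_j+\tau_jL^{2/3}\eta_j^2)\le CL^{1/6}\sigma_j.\tag{A.20}
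$$

For $j_0<j<J$, the first-order condition for (2) at $\xi_{j+1}$ is $p_{j+1}=V_{j+1}^*(e_j+\nu_j)$. Subtracting the recursion for $b_j$ gives

$$
p_{j+1}-b_{j+1}=O_j(p_j-b_j)+(V_{j+1}-V_j)^*e_j^\perp+(V_{j+1}^*\nu_j-\phi_j)+(I-O_j)\phi_j.
$$

By (A.11) and (A.16), we have $\|V_{j+1}-V_j\|_n\le Cv_j$. Since $I-O_j=V_{j+1}^*(V_{j+1}-V_j)$, also $\|I-O_j\|_{\mathrm{op}}\le Cv_j$. By (A.12), (A.16), and (A.20), the last three terms have total norm at most $CL^{1/6}v_j\sigma_j$.

The matrices $O_j$ are contractions, so these errors add without amplification. Using (A.17), (A.18), and (A.20),

$$
\|e_J\|_n\le\|e_J^\perp\|_n+|b_J|+|p_{j_0+1}|+CL^{1/6}\sum_{j_0<j<J}v_j\sigma_j\le CL^{1/4}\sigma_J.
$$

The constant depends on neither $J$ nor $L$. For large $L$, this proves (A.19).

*Step 7: Recovery of all parameters.* For $t$ in epoch $j\ge j_0$, (A.15), (A.19), and (A.5) give $|\xi^{(t)}-\xi_\star^{(t)}|\le CL^{1/3}\eta(t)$ at every node. This bounds the errors of $\widetilde\alpha_i,\widetilde z_i,\widetilde\gamma_k,\widetilde w_k$ under one orthogonal transformation.

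Omitting the superscript $t$, the remaining parameter satisfies

$$
\beta_{\star,i}=\log\sum_k\theta^B_{\star,ik}-\log\sum_k\exp(\gamma_{\star,k}+z_{\star,i}^\top w_{\star,k}).
$$

On the second event, $\sum_kB_{ik}^{(t)}$ has relative error at most $C\eta(t)\le1/2$. The logarithm of a sum of exponentials is 1-Lipschitz in the maximum norm. Comparison with (3) gives $|\widetilde\beta_i-\beta_{\star,i}|\le CL^{1/3}\eta(t)$. All positions are bounded, so every log-mean obeys a bound of the same order. Squaring proves (5). ∎

### A.4 Proof of Theorem 3

Write $\mathsf e_h$ for coordinate vectors. Fix positions $\zeta_1=0,\zeta_2,\ldots,\zeta_n$, where the last $n-1$ run through as many complete cycles of $\pm\mathsf e_1,\ldots,\pm\mathsf e_d$ as possible and the remainder are zero. They sum to zero, and $n^{-1}\sum_i\zeta_i\zeta_i^\top\succeq I/(2d)$.

*Step 1: An independent submodel.* Let $p=\max(n,m)$ and $s\in[0,1/2]^{\lfloor p/2\rfloor}$. Take $S_t=nt$ and independent records. Each record contains one worker pair, drawn with probability proportional to $\exp(\zeta_i^\top\zeta_\ell)$. Independently, it contains one worker–task-type pair with independent endpoints. On a side with $p$ nodes, nodes $2k-1$ and $2k$ have probabilities $(1+s_k)/p$ and $(1-s_k)/p$, and any remaining node has probability $1/p$. The other endpoint is uniform.

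Assumptions 1–4 hold with $W_\star=0$, using $a_\star$ in Assumption 4. The effects ($\beta$ or $\gamma$) of nodes $2k-1$ and $2k$ differ by $2\operatorname{artanh}s_k$. Let $\check s_k$ be the hyperbolic tangent of half the estimated difference. Then

$$
|\check s-s|^2/p\le\operatorname{dist}^2,\qquad\|\check s-s\|_\infty\le\operatorname{dist}_\infty.
$$

By the chi-square bound for one record, the Kullback–Leibler divergence through checkpoint $t$ satisfies

$$
\mathrm{KL}_t(s,s')\le3nt|s-s'|^2/p.\tag{A.21}
$$

*Step 2: A fixed checkpoint.* We use three standard facts (Tsybakov, 2009, Chapter 2). By Fano's inequality, a test among $J$ laws with pairwise divergences at most $D$ has maximal error probability at least $1-(D+\log2)/\log J$. For two laws, the Bretagnolle–Huber inequality bounds that probability below by $e^{-D}/4$. By the Varshamov–Gilbert bound, $\{0,1\}^q$ contains at least $2^{q/8}$ points with pairwise Hamming distances at least $q/8$ when $q\ge8$.

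Apply these facts and (A.21) to the following families, with $c$ sufficiently small.

| Family of $s$ | Choice of $h^2$ | Inequality | Loss |
|---|---|---|---|
| $h$ times a Varshamov–Gilbert set | $c\min\{1,p/(nt)\}$ | Fano | $\operatorname{dist}^2$ |
| $0$ and $h\mathbf 1$ | $c\min\{1,\log(1/\delta)/(nt)\}$ | Bretagnolle–Huber | $\operatorname{dist}^2$ |
| all $h\mathsf e_k$ | $c\min\{1,p\log p/(nt)\}$ | Fano | $\operatorname{dist}_\infty^2$ |
| $0$ and $h\mathsf e_1$ | $c\min\{1,p\log(1/\delta)/(nt)\}$ | Bretagnolle–Huber | $\operatorname{dist}_\infty^2$ |

In each row, a loss below a small multiple of $h^2$ identifies $s$. In the Fano rows, the error probability is at least $1/2$. In the other rows, the divergence is at most $\frac13\log(1/\delta)\le\log\{1/(4\delta)\}$, so the error probability is at least $\delta$. Since $p\asymp N$, the larger of the two bounds for each loss proves the first assertion.

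*Step 3: All checkpoints.* Use $s=h\mathbf1$ for the average loss and $s=h\mathsf e_1$ for the node-wise loss. Step 1 gives an estimator $\check h^{(t)}$ whose error is at most twice the relevant distance. The divergence from $h=0$ is at most $\iota th^2$, with $\iota=3n$ and $\iota=3n/p$, respectively.

Put $t_k=100^k$ and $r_k^2=(\log k)/(32\iota t_k)$. Choose $k_1$ so large that $t_{k_1}\ge t_1$ and $4r_k\le\min(r_{k-1},1/2)$ for $k\ge k_1$. Suppose that, under every $h$, with probability at least $1/2$, we have $|\check h^{(t_k)}-h|\le r_k$ for all $k\ge k_1$.

Let $E_k$ be the event that $k$ is the first index from $k_1$ onward with $\check h^{(t_k)}>2r_k$. It is determined by checkpoint $t_k$ and has probability at least $1/2$ under $h=4r_k$. The data-processing inequality gives

$$
\tfrac12\log\{1/\mathbb P_0(E_k)\}-\log2\le16\iota t_kr_k^2=\tfrac12\log k.
$$

Thus $\mathbb P_0(E_k)\ge1/(4k)$ for all $k\ge k_1$, which is impossible because the $E_k$ are disjoint. Since $\log k\asymp\log\log(e^e+t_k)$, the remaining assertions follow. ∎

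### A.5 Proof of Theorem 4

In both constructions, each record contains an independent uniform worker–task-type pair and at most one worker pair. Thus $W_\star=0$ and Assumption 1 holds. A block of $q$ records *realizes* increments $\Delta\theta^A_{i\ell}\ge0$ if each record selects $\{i,\ell\}$ with probability $\Delta\theta^A_{i\ell}/q$. This is possible when the increments are known at the start of the block and sum to at most $q$.

We may specify worker positions with nonzero mean $\bar z$. The replacements

$$
z_i\mapsto z_i-\bar z,\qquad\alpha_i\mapsto\alpha_i+z_i^\top\bar z-|\bar z|^2/2,\qquad\gamma_k\mapsto\gamma_k+\bar z^\top w_k\tag{A.22}
$$

center them and preserve all means. Below, $b>0$ is a small constant depending on $d$, and $\zeta$ is as in Section A.4.

**Part (a).** *Step 1: Positions that follow the noise.* Let $S_t=nt$ and $T_1=\lfloor T/2\rfloor$. Write $M_\ell^{(t)}$ for the noise on the worker pair $\{1,\ell\}$. Put $s_1=0$ and $s_\ell=\operatorname{sign}M_\ell^{(T_1)}$ for $\ell>1$. Define

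$$
z_\ell^{(t)}=\zeta_\ell+\frac{b(t-T_1)_+}{T}s_\ell\mathsf e_1,\qquad\theta_{\star,i\ell}^{A,(t)}=\frac{bt}n\exp(z_i^{(t)\top}z_\ell^{(t)}).
$$

The inner products change at speed at most $4b/T<1/t$. Hence the target increments per checkpoint lie in $(0,Cb/n]$, and $n$ records realize them when $b$ is small. The positions stay within $b$ of $\zeta$, so Assumptions 1–4 hold after centering.

Since $z_1^{(t)}=0$, every record selects $\{1,\ell\}$ with probability $b/n^2$, whatever the history. Each $M_\ell^{(T_1)}$ is a centered binomial variable with variance $v\asymp T/n$ and fourth moment at most $v+3v^2$. Hölder's inequality gives $\mathbb E|M_\ell^{(T_1)}|\ge v^{3/2}(v+3v^2)^{-1/2}$. With $\epsilon=\min(1,\sqrt{n/T})$ and $X=\sum_\ell|M_\ell^{(T_1)}|$, it follows that $\mathbb EX\ge cT\epsilon$.

The variable $X$ depends only on which pair $\{1,\ell\}$, if any, each record selects, and these outcomes are independent. Resampling one outcome changes $X$ by at most $2$, and changes it with probability $O(1/n)$. The Efron–Stein inequality gives $\operatorname{Var}X\le CT$.

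Put $b'=b(T-T_1)/T\ge b/2$. For the centered positions, the first coordinate of $\sum_\ell M_\ell^{(T)}z_{\star,\ell}^{(T)}$ equals

$$
b'X+\sum_\ell M_\ell^{(T)}\zeta_{\ell1}+b'\sum_\ell s_\ell(M_\ell^{(T)}-M_\ell^{(T_1)})-\bar z_1\sum_\ell M_\ell^{(T)}.
$$

The three sums are martingales with bounded predictable weights and second moments at most $CT$, and $|\bar z_1|\le b$. Moreover, $T\epsilon/\sqrt T=\sqrt{\min(n,T)}$ is large. By Chebyshev's and Markov's inequalities, with probability at least $1/2$,

$$
\Big|\sum_\ell M_\ell^{(T)}z_{\star,\ell}^{(T)}\Big|\ge cT\epsilon,\qquad a_1^{(T)}\le CT.\tag{A.23}
$$

*Step 2: The score of worker 1.* On this event, consider a fit with node-wise distance $u$. We may assume that $u$ is below a small constant, since otherwise the claim holds. Moving $\widehat z_1$ by $T^{-1/2}$ in any direction and applying (A.22) then preserves all constraints.

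Along such a move, the Hessian of $\mathcal L^{(T)}$ in $z_1$ has norm at most $CT$. The objective can decrease by at most $\varepsilon_0$. Therefore the gradient

$$
\sum_\ell(\widehat\theta^A_{1\ell}-A_{1\ell}^{(T)})\widehat z_\ell+\sum_k(\widehat\theta^B_{1k}-B_{1k}^{(T)})\widehat w_k
$$

has norm at most $C\sqrt T$. After alignment, this gradient differs from $-\sum_\ell M_\ell^{(T)}z_{\star,\ell}^{(T)}$ by at most $CTu$, because $W_\star=0$ and the counts and means of worker 1 total $O(T)$. By (A.23), $cT\epsilon\le C\sqrt T+CTu$. For large $n_0$, this gives $u\ge c\epsilon$.

**Part (b).** *Step 1: Two exchangeable sign vectors.* Now let $\epsilon=c_1\min(1,\sqrt{n/T})$ for a small constant $c_1$. Choose a set $\mathcal J$ of $\lfloor n/2\rfloor$ workers that excludes worker 1. Draw $u$ uniformly from $\{-1,1\}^{\mathcal J}$, and put $u_\ell=0$ elsewhere.

Through checkpoint $T-1$, use $S_t=nt$ and targets $(bt/n)\exp(\zeta_i^\top\zeta_\ell)$. The last checkpoint adds two blocks of $nT$ records. The first block raises only the worker-pair targets of worker 1, to

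$$
\theta_{\star,1\ell}^{A,(T)}=(e^4bT/n)\exp(\epsilon u_\ell).\tag{A.24}
$$

After this block, use an independent random seed to draw $u'$ from the posterior law of $u$ given the records so far. Conditionally on these records, $u$ and $u'$ are independent and identically distributed.

In the first block, each pair $\{1,\ell\}$ has probability of order $n^{-2}$ per record. Flipping $u_\ell$ changes this probability by $O(\epsilon n^{-2})$. The two laws of the block have divergence at most $C\epsilon^2T/n$, so Pinsker's inequality bounds their total variation distance by $1/4$ for small $c_1$.

Because $u'$ is computed from the records and the seed, it follows that $\mathbb P(u_\ell'\ne u_\ell)\ge3/8$ for $\ell\in\mathcal J$. Let $E$ be the event that $u$ and $u'$ differ in at least $|\mathcal J|/8$ coordinates. The expected fraction of differing coordinates is at most $\mathbb P(E)+1/8$, so $\mathbb P(E)\ge1/4$.

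*Step 2: Completing the network.* The second block raises all other worker-pair targets to

$$
(e^4bT/n)\exp(\alpha_i+\alpha_\ell+z_i^\top z_\ell).
$$

Outside $E$, take $z=\zeta$ and $\alpha=\epsilon u$. On $E$, take $\alpha_1=0$, $z_1=\epsilon\mathsf e_1$, and

$$
\alpha_\ell=\epsilon(u_\ell+u'_\ell)/2,\qquad z_\ell=(u_\ell-u'_\ell)\mathsf e_1/2\qquad(\ell\in\mathcal J).
$$

On $E$, the remaining workers have $\alpha_\ell=0$. Their positions run through complete cycles of $\pm\mathsf e_2,\ldots,\pm\mathsf e_d$, with any remainder at zero; for $d=1$, all are zero.

Both choices agree with (A.24). Since $|\alpha_i|,|z_i|\le1$, the increments are nonnegative, and they can be realized for small $b$. On $E$, a fixed fraction of workers have first coordinate $\pm1$, and a fixed fraction have first coordinate zero. The other coordinates have mean zero, variance at least $c$, and supports disjoint from the first coordinate and from each other. Thus Assumptions 1–3 hold after centering, for every fixed $u$ and seed.

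*Step 3: Indistinguishability.* The event $E$ is symmetric in $u,u'$. On $E$, exchanging them changes no target of a pair that excludes worker 1, so it preserves the law of the second block. Given $E$, all records, and the unordered pair $\{u,u'\}$, each member is therefore equally likely to be the true $u$.

By (A.24), the two possibilities give log-means that differ by $2\epsilon$ at some pair. Any estimator thus has maximal log-mean error at least $\epsilon$ with probability at least $\mathbb P(E)/2\ge1/8$. When $\operatorname{dist}_\infty\le1$, that error is at most $C\operatorname{dist}_\infty$. Hence $\operatorname{dist}_\infty\ge c\epsilon$ with probability at least $1/8$ under the mixture, and therefore also for some fixed $u$ and seed. ∎
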